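# Local quadratic convergence of block-Jacobi methods with Newton steps on Hessian-orthogonal subspaces: a proof by rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Kleinsteuber and Shen. It states that the block-Jacobi method with one Newton step per block converges locally quadratically to a local minimum of a smooth function on a manifold, provided that the Hessian there is non-degenerate and the search subspaces are orthogonal with respect to it. The proof magnifies a neighbourhood of the minimum. A sweep commutes with magnification, and in the limit it solves a decoupled quadratic problem exactly. No derivative of the Newton step has to be computed. Non-unitary joint diagonalization of noise-free matrices serves as an example.

**Keywords:** Jacobi algorithms, quadratic convergence, manifold optimization, scale invariance.

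## 1 Introduction

Since Jacobi's work on the symmetric eigenvalue problem [1], many matrix algorithms have been built from sweeps through a fixed list of small optimization problems. On a manifold, each small problem is the restriction of a cost function to a predefined family of directions. Suppose that these families are orthogonal with respect to the non-degenerate Hessian at a local minimum. Then solving the small problems exactly gives local quadratic convergence, cf. Hüper [2] and Kleinsteuber [3]. Kleinsteuber and Shen [4, Theorem 2] showed that a single Newton step for each small problem is enough.

The argument in [4], which follows [2], differentiates the algorithm. It computes the derivative of the Newton step with respect to the base point, identifies the derivative of each update as a projection, and multiplies these projections. Oseledets, Rakhuba and Uschmajew [5] analyse exact minimization over moving subspaces by a calculation of the same kind. In Euclidean space, it is classical that nonlinear Gauss–Seidel methods behave locally like their linear counterparts, cf. [6].

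In this note we prove the theorem of [4], under the same assumptions, without this calculation. We magnify the problem by a factor $1/\varepsilon$ around the minimum. For $\varepsilon=0$ the problem is quadratic and decoupled, so one sweep leaves no error. By smoothness, the error in the magnified problem is $O(\varepsilon)$, which is $O(\varepsilon^2)$ in the original units. The only sweep that we ever evaluate is the one for a quadratic form.

Both ingredients are well known. The invariance of Newton's method under linear changes of variables is the theme of [7]. The smooth deformation of a map $g$ into its derivative through $g(\varepsilon x)/\varepsilon$ is a standard device of differential topology, cf. [8, §6]. Our contribution is their application to the Jacobi sweep.

## 2 Block-Jacobi sweeps on manifolds

The setting is that of [4], and smooth means $C^\infty$. Let $f\colon M\to\mathbb R$ be a smooth function on an $n$-dimensional manifold. Let $\mu\colon\mathbb R^n\times M\to M$ be a smooth map such that each $\mu_x:=\mu(\cdot,x)$ is a local parametrization with $\mu_x(0)=x$. It suffices that $\mu$ is defined near $\{0\}\times M$.

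Fix matrices $V_i\in\mathbb R^{n\times\ell_i}$, $i=1,\dots,N$, whose columns together form a basis of $\mathbb R^n$. The *search subspaces* at $x$ are the images of the maps $T_0\mu_x\circ V_i$ in $T_xM$.

### 2.1 Newton steps along subspaces

The $i$-th restricted cost function at a point $x$ and its Newton step are

$$\varphi(t):=f\big(\mu(V_it,x)\big),\qquad t^*:=-\mathsf H_\varphi(0)^{-1}\nabla\varphi(0)\in\mathbb R^{\ell_i}.\tag{1}$$

**Algorithm 1** *Block-Jacobi sweep with Newton steps*

> INPUT: a point $x\in M$.
>
> FOR $i=1,\dots,N$ DO
>
> - STEP 1. Compute $t^*$ from (1) at the current point $x$.
> - STEP 2. Replace $x$ by $\mu(V_it^*,x)$.

We write $s(x)$ for the output of the sweep started at $x$. The block-Jacobi method is the iteration of $s$.

### 2.2 Local convergence by rescaling

**Theorem 1 ([4]).** *Let $x^*$ be a local minimum of $f$ with non-degenerate Hessian, and let the search subspaces at $x^*$ be pairwise orthogonal with respect to this Hessian. Then there is a constant $C>0$ such that, in local coordinates, $s(y)$ is defined and*

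$$\|s(y)-x^*\|\le C\|y-x^*\|^2\tag{2}$$

*for all $y$ near $x^*$. Hence the block-Jacobi method converges locally quadratically to $x^*$.*

*Proof.* Changes of coordinates are locally Lipschitz, so we may work in the coordinates given by $\mu_{x^*}$. After subtracting a constant from $f$, we have

$$x^*=0,\qquad f(0)=0,\qquad \nabla f(0)=0,\qquad \mu(v,0)=v,\qquad \mu(0,x)=x.$$

The Hessian $H$ of $f$ at $0$ is positive definite, and $V_i^\top HV_j=0$ for $i\ne j$.

*Magnification.* For $\varepsilon>0$, let $s^\varepsilon$ be the sweep for the data

$$f^\varepsilon(x):=\varepsilon^{-2}f(\varepsilon x),\qquad \mu^\varepsilon(v,x):=\varepsilon^{-1}\mu(\varepsilon v,\varepsilon x).$$

Their restricted cost function at $x$ is $t\mapsto\varepsilon^{-2}\varphi(\varepsilon t)$, where $\varphi$ is the original one at $\varepsilon x$. So the Newton step, and with it the updated point, is the original one divided by $\varepsilon$. Thus, whenever either side is defined,

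$$s(\varepsilon x)=\varepsilon\, s^\varepsilon(x).\tag{3}$$

*The limit.* Taylor's formula gives

$$f^\varepsilon(x)=\int_0^1(1-\tau)\,D^2f(\tau\varepsilon x)(x,x)\,d\tau,\qquad \mu^\varepsilon(v,x)=\int_0^1D\mu(\tau\varepsilon v,\tau\varepsilon x)(v,x)\,d\tau .$$

Hence the data extend smoothly in $(\varepsilon,v,x)$ across $\varepsilon=0$, with

$$f^0(x)=\tfrac12x^\top Hx,\qquad \mu^0(v,x)=x+v.$$

For these data, the $i$-th restricted cost function at $x=\sum_jV_ja_j$ is, by orthogonality,

$$\tfrac12(a_i+t)^\top V_i^\top HV_i\,(a_i+t)+\text{const}.$$

Its Newton step is $-a_i$. So the $i$-th update erases the $i$-th component of $x$, and $s^0=0$.

*Conclusion.* The matrices $V_i^\top HV_i$ are invertible, so each update is defined and smooth in $(\varepsilon,x)$ near $(0,0)$, where its value is $0$. The same is then true of their composition $s^\varepsilon(x)$. Since $s^0=0$, the mean value inequality gives $\delta,L>0$ with

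$$\|s^\varepsilon(x)\|\le L\varepsilon\qquad\text{for }0\le\varepsilon\le\delta,\ \|x\|\le\delta .$$

For $0<\|y\|\le\delta^2$, put $\varepsilon=\|y\|/\delta$ and $x=y/\varepsilon$. Then (3) yields

$$\|s(y)\|\le L\varepsilon^2=L\delta^{-2}\|y\|^2 .$$

Also $s(0)=0$, because $\nabla f(0)=0$. This is (2) with $C=L\delta^{-2}$. For starting points with $\|y\|\le\min\{\delta^2,1/(2C)\}$, every sweep at least halves the norm, so the iterates are defined and converge to $0$. ∎

*Remark 1.* The proof uses three properties of the step rule: it commutes with magnification, it is exact for the quadratic limit, and it is smooth in $(\varepsilon,x)$. It therefore also covers the exact rule, cf. [2, 3], in which $t^*$ is the local minimizer of $\varphi$ closest to $0$. The first two properties are immediate for this rule. For the third, let $(\varepsilon,x)$ be small. The magnified restricted cost function then has a positive definite Hessian on a fixed ball around $t=0$, and the implicit function theorem provides a critical point in this ball that is smooth in $(\varepsilon,x)$. By strict convexity it is the only critical point in the ball, and hence the closest local minimizer.

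*Remark 2.* At a non-degenerate local minimum, orthogonality is also necessary for (2), as asserted in [4, Remark 1]. Indeed, (3) and the smoothness of $s^\varepsilon(x)$ do not depend on orthogonality, so (2) forces $s^0(x)=0$ for small $x$. Take such an $x$ in the range of $V_k$. The steps $t_i$ of the limit sweep satisfy $x+\sum_iV_it_i=0$, so $t_i=0$ for $i\neq k$. For $i<k$, the $i$-th step is therefore taken at $x$ itself, and its vanishing means $V_i^\top Hx=0$. Hence $V_i^\top HV_k=0$ for all $i<k$.

## 3 An Application in Signal Separation

We illustrate the assumptions of Theorem 1 with the example treated in [4, 9]. Let $C_1,\dots,C_K$ be real symmetric $m\times m$ matrices, and let $\mathcal{OB}(m)$ be the manifold of invertible $m\times m$ matrices with columns of unit length. The cost function is

$$f\colon\mathcal{OB}(m)\to\mathbb R,\qquad f(X)=\tfrac14\sum_{k=1}^K\sum_{i\ne j}(X^\top C_kX)_{ij}^2 .$$

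For small matrices $Z=(z_{ij})$ with zero diagonal, put $\mu_X(Z)=X(I_m+Z)\Delta$, where the positive diagonal matrix $\Delta$ normalizes the columns. There is one block for each pair $i<j$, consisting of the variables $z_{ij}$ and $z_{ji}$.

Assume that $X^*\in\mathcal{OB}(m)$ is an exact joint diagonalizer, that is,

$$X^{*\top}C_kX^*=\operatorname{diag}(d_{k1},\dots,d_{km})\qquad\text{for all }k.$$

Assume also that the $m$ vectors $(d_{1i},\dots,d_{Ki})\in\mathbb R^K$ are pairwise linearly independent. Since $\Delta=I_m+O(\|Z\|)$, we obtain

$$f\big(\mu_{X^*}(Z)\big)=\tfrac12\sum_{i<j}\sum_{k=1}^K(d_{ki}z_{ij}+d_{kj}z_{ji})^2+O(\|Z\|^3).$$

The quadratic part has no terms that couple different blocks, which is the orthogonality found in [9]. By the independence assumption, it is positive definite on each block. Under these two assumptions, Theorem 1 thus shows that the block-Jacobi method converges locally quadratically to $X^*$.
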